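\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\bL}{\overline{\mathcal{L}}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\ve}{\varepsilon}
\newcommand{\egen}{\epsilon^{\mathrm{Gen}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\esssup}{\operatorname{ess\,sup}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}

\title{Generalisation of Gradient Descent for Shallow Neural Networks:\\ From Training Time to Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
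\maketitle

\begin{abstract}
The stability bound of Richards and Kuzborskij for Gradient Descent (GD) on shallow neural networks, like its later refinements, grows at least linearly with the training time $\eta T$ when labels are noisy. We show that $\eta T$ can be replaced by a \emph{leverage score}, which is never larger up to a constant and can be exponentially smaller. The result holds under the original assumptions, for any initialisation, at width $m\gtrsim(\eta T)^2$. For sigmoid networks with bounded initial weights, in fixed dimension and with an input density bounded below, the expected generalisation gap is $\mathrm{polylog}(n)/n$ after any polynomial training time, whatever the regression function. We also identify the leading term of the gap under label noise, which gives a matching lower bound in terms of the effective dimension. Finally, we prove a high-probability bound, addressing a question left open in the original work.
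\end{abstract}

\section{Introduction}

We observe a sample $S=(z_1,\dots,z_n)$ of independent examples $z_i=(x_i,y_i)\in\R^d\times\R$ with common law $P$, and fit the \emph{shallow neural network}
\[
f_W(x)=\sum_{k=1}^m u_k\,\phi(\ip{(W)_k,x}),\qquad W\in\R^{d\times m},
\]
whose output layer $u\in\{\pm1/\sqrt m\}^m$ is fixed. With $\ell(W,z)=\frac12(f_W(x)-y)^2$, the \emph{risk} is $\sL(W)=\int\ell(W,z)\,dP$ and the \emph{empirical risk} is $\sL_S(W)=\frac1n\sum_i\ell(W,z_i)$. GD starts from $W_0$ and takes $T$ steps $W_{t+1}=W_t-\eta\nabla\sL_S(W_t)$. Our subject is its \emph{generalisation gap}
\[
\egen(W_T)=\sL(W_T)-\sL_S(W_T).
\]

Algorithmic stability bounds the gap by the effect of replacing one example \citep{BE02,HRS16}. \citet[Theorem 1]{RK21} made this approach work for shallow networks with a constant step size. They proved that if $m\gtrsim(\eta T)^3$, then
\begin{equation}\label{eq:RK}
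\E\,\egen(W_T)\lesssim\frac{\eta T}{n}\Big(1+\frac{\eta T}{n}\Big)\E\,\bL_S,
\qquad\text{where}\quad \bL_S=\frac1T\sum_{t=0}^{T-1}\sL_S(W_t).
\end{equation}
This needs neither a random initialisation nor a model for the labels. \citet{LJY22} relaxed the width to $(\eta T)^2+(\eta T)^5/n^2$, and \citet{WLWYZ23} treated other scalings and three layers. For the network above, both leave the right-hand side of \eqref{eq:RK} unchanged. While the training loss stays at the noise level, that bound grows linearly in time, and it stops being informative at $\eta T\approx n$.

Linear methods suggest that this is pessimistic. Their statistical error is governed by an \emph{effective dimension} \citep{CDV07}, which may grow only logarithmically in $\eta T$. For networks, effective dimensions appear in excess risk bounds based on the Neural Tangent Kernel (NTK) \citep{NM23,Z26}. Those bounds use a random initialisation and a source condition on the regression function. Effective dimensions also appear in the recent stability analysis of \citet{K26}, which concerns local minimisers of a ridge-penalised objective. In this paper we obtain such a dependence for the GD iterate itself, in the generality of \eqref{eq:RK}.

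\section{Our Contributions}

Write $\tau=\eta T$ and $\lambda=1/\tau$. Let $\psi(x)=\nabla_W f_{W_0}(x)\in\R^{dm}$ and $\Sigma=\E[\psi(x)\psi(x)^\top]$. The effective dimension and its worst-case counterpart are
\[
\sN=\tr\big(\Sigma(\Sigma+\lambda I)^{-1}\big),\qquad
\sD=1+\esssup_x\ip{\psi(x),(\Sigma+\lambda I)^{-1}\psi(x)}.
\]
They refer to the finite network at the given $W_0$, and always satisfy $1+\sN\le\sD\lesssim1+\tau$. All our bounds assume $m\gtrsim\tau^2$.

\subsection{Generalisation Gap}

Theorem~\ref{thm:main} replaces $\eta T$ in \eqref{eq:RK} by the leverage scores of individual examples. It implies \eqref{eq:RK}. When $n\gtrsim\sD$ it also gives, up to a term exponentially small in $n/\sD$,
\[
|\E\,\egen(W_T)|\lesssim\frac{\sD}{n}\,\E\,\bL_S .
\]
For example, take a sigmoid or $\tanh$ network with initial neurons of bounded norm, a fixed $d$, and an input density bounded below on the input ball. Then $\sD=O(\log^{2d}\tau)$. For $\eta T=n^\alpha$ with \emph{any} fixed $\alpha>0$, and any law of the bounded labels,
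\[
|\E\,\egen(W_T)|=O\Big(\frac{\log^{2d}n}{n}\Big).
\]
With noisy labels, \eqref{eq:RK} gives $O(n^{\alpha-1})$ for $\alpha<1$ and does not tend to zero for $\alpha\ge1$.

Replacing the network by its linearisation does not yield this result. At $m\asymp\tau^2$ the usual bound $\|W_T-W_0\|^2/\sqrt m\lesssim\tau/\sqrt m$ on the Taylor remainder is a constant, whereas the gap is nearly $1/n$.

\subsection{Matching Lower Bound and Risk with Label Noise}

Theorem~\ref{thm:two} identifies the leading term of the gap. Suppose that the noise has conditional variance $\sigma^2$ and the regression function is a network $f_{W^\star}$. If $\tau=o(n\wedge\sqrt m)$, $\sN\ge1$ and $\|W^\star-W_0\|^2=o(\sigma^2\sN)$, then
\[
(1-o(1))\frac{\sigma^2\sN}{n}\le\E\,\egen(W_T)\le(2+o(1))\frac{\sigma^2\sN}{n}.
\]
In this regime the order of the gap is thus determined for each input distribution and each initialisation.

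The same theorem gives an oracle inequality with variance term $\sigma^2\sN/n$, in place of $\sigma^2\eta T/n$. Consider the sigmoid networks above, now with an arbitrary input law, and let $\|W^\star-W_0\|=O(1)$. At $\eta T\asymp n$ the excess risk is $O(\log^d n/n)$, whereas the best rate available from \eqref{eq:RK} is $n^{-1/2}$.

\subsection{High-Probability Bound}

\citet[Section 4]{RK21} left open whether their results hold with high probability. Theorem~\ref{thm:hp} bounds $|\egen(W_T)|$ with probability $1-\delta$ by a multiple of $\sD\log(2/\delta)\bL_S/n$, plus the Bernstein sampling error of a single fixed predictor.

\subsection{Future Directions and Limitations}

We still need a smooth activation and a width that grows with the training time, and we make no claim that this width is optimal. In high dimension $\sD$ can be of order $\eta T$, in which case the bound in terms of $\sD$ is no better than \eqref{eq:RK}. The lower bound requires $\eta T\ll n$ and a small approximation error. The high-probability bound requires $n\gtrsim\sD\log(2\sD/\delta)$, and its sampling term can dominate.

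\section*{Notation}

Parameters are vectorised, and $\|\cdot\|$ is the Euclidean, Hilbert space or operator norm. The pair $(W_0,u)$ is fixed; if it is random, all statements are conditional on it. The letter $C$ denotes a universal constant that may change between occurrences. The symbols $\lesssim$ and $O(\cdot)$, used only in discussion, also hide problem constants. The sample $S^{(i)}$ has $z_i$ replaced by an independent copy $\tilde z_i=(\tilde x_i,\tilde y_i)$, and $W_t^{(i)}$ denotes its GD iterates. We set
\[
\widehat\Sigma=\frac1n\sum_{j}\psi(x_j)\psi(x_j)^\top,\qquad
\Sigma^{\setminus i}=\frac1n\sum_{j\ne i}\psi(x_j)\psi(x_j)^\top,\qquad M=\Sigma+\lambda I .
\]

\section{Main Result and Proof Sketch}

\subsection{Main Results}

The assumptions are those of \citet{RK21}. As in \citet{LJY22}, the loss need only be bounded at initialisation.

\begin{assumption}[Activation]\label{a:act}
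The function $\phi$ is twice differentiable, with $|\phi|\le B_\phi$, $|\phi'|\le B_{\phi'}$ and $|\phi''|\le B_{\phi''}$.
\end{assumption}

\begin{assumption}[Data and initial loss]\label{a:data}
Almost surely, $\|x\|\le C_x$, $|y|\le C_y$ and $\ell(W_0,z)\le C_0$.
\end{assumption}

The loss is then $\rho$-smooth with $\rho=C_x^2(B_{\phi'}^2+B_{\phi''}B_\phi+B_{\phi''}C_y/\sqrt m)$ \citep[Lemma 1]{RK21}. Define
\[
G=C_xB_{\phi'},\qquad H=\frac{C_x^2B_{\phi''}}{\sqrt m},\qquad R=\sqrt{2C_0},\qquad \ve=HR\tau,\qquad \kappa=G^2+HR .
\]
Note that $\kappa$ is bounded independently of $m,n,\eta,T$. All theorems and corollaries below assume Assumptions~\ref{a:act} and~\ref{a:data} together with
\begin{equation}\label{eq:width}
\eta\le\frac1{2\rho},\qquad m\ge2\cdot10^4\,C_0C_x^4B_{\phi''}^2(\eta T)^2 .
\end{equation}
The width condition says that $\ve\le1/100$.

To example $i$ we attach a leverage score and a weighted peak loss,
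\[
h_i=\ve+\ip{\psi(x_i),(\Sigma^{\setminus i}+\lambda I)^{-1}\psi(x_i)},\qquad
\ell_i^\star=\max_{0\le t\le T}\frac{t+1}{T}\,\ell(W_t,z_i).
\]
Let $\tilde h_i$ be defined like $h_i$, with $\tilde x_i$ in place of $x_i$. Clearly $h_i,\tilde h_i\le\kappa\tau$.

\begin{theorem}[Generalisation Gap]\label{thm:main}
We have
\[
|\E\,\egen(W_T)|\le\frac Cn\,\E\Big[\frac1n\sum_{i=1}^n h_i\Big(1+\frac{h_i+\tilde h_i}{n}\Big)\ell_i^\star\Big].
\]
Moreover, $\frac1n\sum_i\ell_i^\star\le16\,\bL_S$ almost surely.
\end{theorem}

\begin{corollary}\label{cor:D}
We always have $|\E\,\egen(W_T)|\le C\frac{\kappa\tau}{n}(1+\frac{\kappa\tau}{n})\E\,\bL_S$. If $n\ge18\sD$, then also
\[
|\E\,\egen(W_T)|\le\frac{C\sD}{n}\Big(\E\,\bL_S+C_0\,\kappa\tau\Big(1+\frac{\kappa\tau}{n}\Big)e^{-n/(18\sD)}\Big).
\]
\end{corollary}

Both are proved in Appendix~\ref{app:main}. Next, let $f^\star(x)=\E[y\mid x]$, $\xi_i=y_i-f^\star(x_i)$ and $\sL^\star=\frac12\E\xi_1^2$. Define the approximation error
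\[
\Lambda=\inf_W\Big\{\sL(W)-\sL^\star+\frac{\|W-W_0\|^2}{\tau}\Big\}.
\]
With $Q=\eta\sum_{k=0}^{T-1}(I-\eta\Sigma^{\setminus1})^k$, put
\[
V_0=\E\big[\xi_1^2\ip{\psi(x_1),Q\psi(x_1)}\big],\qquad V=\E[\xi_1^2h_1].
\]

\begin{theorem}[Leading Term of the Gap]\label{thm:two}
Suppose that $\kappa\tau\le n$, and let $K=\kappa\tau(\Lambda+V/n)$. Then
\[
\Big|\E\,\egen(W_T)-\frac{V_0}{n}\Big|\le\frac Cn\big(\sqrt\ve\,V+\sqrt{VK}+K\big).
\]
\end{theorem}

\begin{corollary}[Matching Bounds]\label{cor:tight}
Suppose that $\E[\xi_1^2\mid x_1]=\sigma^2>0$, that $\sN>\ve$, and that
$\theta=\ve+\frac{\kappa\tau}{n}+\frac{\kappa\tau\Lambda}{\sigma^2\sN}\le1$. Then
\[
(1-C\sqrt\theta)\frac{\sigma^2\sN}{n}\le\E\,\egen(W_T)\le(2+C\sqrt\theta)\frac{\sigma^2\sN}{n}.
\]
\end{corollary}

If $f^\star=f_{W^\star}$, then $\tau\Lambda\le\|W^\star-W_0\|^2$, which gives the form stated in Section 2.

\begin{corollary}[Risk]\label{cor:risk}
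We always have $\E\sL(W_T)-\sL^\star\le\Lambda+\E\,\egen(W_T)$. If $\kappa\tau\le n$ and $\E[\xi_1^2\mid x_1]\le\sigma^2$, then
\[
\E\sL(W_T)-\sL^\star\le\Big(1+\frac{C\kappa\tau}{n}\Big)\Lambda+\frac{C\sigma^2(\sN+\ve)}{n}.
\]
\end{corollary}

These three results are proved in Appendix~\ref{app:two}. For the next one, let $U_t$ be the deterministic iterates of GD on $\sL$ from $W_0$, and let $B_\ell=\max_{t\le T}\esssup_z\ell(U_t,z)$. If the loss bound $C_0$ holds along this path, then $B_\ell\le C_0$.

\begin{theorem}[High Probability]\label{thm:hp}
We always have $B_\ell\le81C_0\sD$. There is a universal $C_1$ such that, for $\delta\in(0,1)$, $\iota=\log(2/\delta)$ and $n\ge C_1\sD\log(2\sD/\delta)$, with probability at least $1-\delta$,
\[
|\egen(W_T)|\le C\Big(\frac{\sD\iota}{n}\,\bL_S+\sqrt{\frac{B_\ell\,\iota\,\sL_S(W_T)}{n}}+\frac{B_\ell\,\iota}{n}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:hp}. Finally, Appendix~\ref{app:size} bounds the two dimensions by classical polynomial approximation.

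\begin{proposition}[Size of the Effective Dimension]\label{prop:size}
Let Assumptions~\ref{a:act} and~\ref{a:data} hold, and suppose that $C_x\|(W_0)_j\|\le\nu$ for all $j$, where $\nu\ge1$.
\begin{enumerate}
\item[(a)] $\sN\le C_d(1+C_x^2B_{\phi''}^2\nu^2\tau)^{d/(d+2)}$, where $C_d$ depends only on $d$.
\item[(b)] Let $\phi$ be the sigmoid or $\tanh$, and $k=\lceil C\nu\log(2+C_x^2\nu^2\tau)\rceil$. Then $\sN\le1+(k+1)^d$. If the law of $x$ is at least $p_0>0$ times the uniform law on $\{\|x\|\le C_x\}$, then $\sD\le1+36(2k)^{2d}/p_0$.
\end{enumerate}
\end{proposition}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

The factor $\eta T$ in \eqref{eq:RK} comes from measuring $\Delta_t=W_t^{(i)}-W_t$ in the Euclidean norm. But $\Delta_t$ keeps growing only in directions of low curvature, and those directions have little effect on predictions. We therefore use the \emph{prediction norm} $\ip{v,(\Sigma^{\setminus i}+\lambda I)v}^{1/2}$. The squared dual norm of $\psi(x_i)$ is then at most $h_i$.

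\paragraph{A symmetric recursion.}
Let $J_t$ be the Jacobian on the shared examples, averaged over the segment between the two iterates. Then
\[
\Delta_{t+1}=(I-\eta J_t^*J_t)\Delta_t+\eta e_t+\eta g_t,\qquad\|e_t\|\le\ve\lambda\|\Delta_t\|,
\]
where $g_t$ comes from the two exchanged examples. The matrices $J_t^*J_t$ do not commute, so the update need not contract the prediction norm.

\paragraph{Freezing the Jacobian.}
To estimate $\Delta_t$, we replace every earlier $J_s$ by $J_t$. The error made at time $s$ is damped by a factor $1/(t-s)$, which alone would cost a logarithm. However, the descent inequality makes GD paths $\frac12$-H\"older in time, so that error has relative size only $\ve\sqrt{(t-s)/T}$. The product sums to $O(\ve)$. Hence $\Delta_t$ is described by a recursion with constant coefficients, up to a \emph{relative} error.

\paragraph{Returning to the training loss.}
The frozen recursion is diagonalisable, and it bounds the change in prediction in terms of $h_i$ and $\ell_i^\star$. A discrete Sobolev inequality in time then bounds the average of $\ell_i^\star$ by $16\bL_S$.

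\section{Additional Related Literature}

\textbf{Stability.} Bounds that involve the training loss along the path were developed by \citet{LY20}. For classification, \citet{TT23} obtain them at small widths by bounding the negative curvature through the loss, and our Lemma~\ref{lem:path}(c) is in that spirit. \citet{V26} analyse preconditioned stochastic GD in weighted norms and obtain an effective dimension under strong convexity or a Polyak--\L ojasiewicz condition. Neither condition is assumed here.

\textbf{Degrees of freedom.} Theorem~\ref{thm:two} is a finite-sample, finite-time relative of the network information criterion \citep{MYA94} and of covariance penalties \citep{E04}. \citet{PWT24} study leave-one-out estimates for GD in linear regression. Our estimate of the mean leverage follows the analysis of ridge regression by \citet{MR22}. In their NTK setting, \citet{NM23} obtain fast excess risk rates at widths that can be smaller than ours. Corollary~\ref{cor:risk} differs in allowing any initialisation and any regression function.

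\textbf{Techniques.} Freezing coefficients is the classical method of Sobolevskii and Tanabe for time-dependent parabolic equations \citep[Chapter 5]{P83}. Localising GD around a deterministic trajectory, as we do for Theorem~\ref{thm:hp}, was used for convex problems by \citet{ALS22}.

\begin{thebibliography}{99}\small
\bibitem[Amir et al.(2022)]{ALS22} I. Amir, R. Livni and N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. \emph{NeurIPS}, 2022.
\bibitem[Bousquet and Elisseeff(2002)]{BE02} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Caponnetto and De Vito(2007)]{CDV07} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 2007.
\bibitem[Efron(2004)]{E04} B. Efron. The estimation of prediction error: covariance penalties and cross-validation. \emph{JASA}, 2004.
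\bibitem[Hardt et al.(2016)]{HRS16} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Kellogg(1928)]{Ke28} O. D. Kellogg. On bounded polynomials in several variables. \emph{Math. Z.}, 1928.
\bibitem[Kharel et al.(2026)]{K26} A. Kharel, I. Kuzborskij, P. Rebeschini and Y. Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799.
\bibitem[Lei et al.(2022)]{LJY22} Y. Lei, R. Jin and Y. Ying. Stability and generalization analysis of gradient methods for shallow neural networks. \emph{NeurIPS}, 2022.
\bibitem[Lei and Ying(2020)]{LY20} Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. \emph{ICML}, 2020.
\bibitem[Mourtada and Rosasco(2022)]{MR22} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 2022.
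\bibitem[Murata et al.(1994)]{MYA94} N. Murata, S. Yoshizawa and S. Amari. Network information criterion: determining the number of hidden units for an artificial neural network model. \emph{IEEE Trans. Neural Netw.}, 1994.
\bibitem[Nguyen and M\"ucke(2023)]{NM23} M. Nguyen and N. M\"ucke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.
\bibitem[Patil et al.(2024)]{PWT24} P. Patil, Y. Wu and R. J. Tibshirani. Failures and successes of cross-validation for early-stopped gradient descent. arXiv:2402.16793.
\bibitem[Pazy(1983)]{P83} A. Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.
\bibitem[Pinelis and Sakhanenko(1986)]{PS86} I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.}, 1986.
\bibitem[Richards and Kuzborskij(2021)]{RK21} D. Richards and I. Kuzborskij. Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel. \emph{NeurIPS}, 2021. arXiv:2107.12723.
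\bibitem[Taheri and Thrampoulidis(2023)]{TT23} H. Taheri and C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. arXiv:2302.09235.
\bibitem[Trefethen(2013)]{Tre13} L. N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem[Tropp(2015)]{Tro15} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem[Vary et al.(2026)]{V26} S. Vary, T. Farghly, I. Kuzborskij and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989.
\bibitem[Wang et al.(2023)]{WLWYZ23} P. Wang, Y. Lei, D. Wang, Y. Ying and D.-X. Zhou. Generalization guarantees of gradient descent for multi-layer neural networks. arXiv:2305.16891.
\bibitem[Zhou et al.(2026)]{Z26} J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft and Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.
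\end{thebibliography}

\appendix

\section{Regularity of Gradient Descent Paths}

\paragraph{Norms on sequences.}
For a sequence $a=(a_t)_{t=0}^T$ in a Hilbert space, define
\[
[a]=\max_{0\le t\le T}\sqrt{\tfrac{t+1}{T}}\,\|a_t\|,\qquad
\tn a^2=\frac1T\sum_{t<T}\big(\|a_t\|^2+(t+1)^2\|a_{t+1}-a_t\|^2\big).
\]
Since $ta_t=\sum_{s<t}\big(a_s+(s+1)(a_{s+1}-a_s)\big)$, Cauchy--Schwarz gives $t\|a_t\|^2\le2T\tn a^2$. Also $\|a_0\|^2\le T\tn a^2$. Therefore
\begin{equation}\label{eq:sob}
[a]\le2\tn a .
\end{equation}

\paragraph{Averaged Jacobians.}
The $k$-th block of $\nabla f_W(x)$ is $u_k\phi'(\ip{(W)_k,x})x$. Hence $\|\nabla f_W(x)\|\le G$, and $W\mapsto\nabla f_W(x)$ is $H$-Lipschitz. Also $\eta G^2\le\eta\rho\le1/2$.

Let $\mu$ be a measure of mass at most one on examples satisfying the bounds of Assumption~\ref{a:data}. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. For empirical measures we identify functions with vectors indexed by the examples. Set $r_W(z)=f_W(x)-y$ and $\sL_\mu(W)=\frac12\|r_W\|_\mu^2$. Define maps from $\R^{dm}$ to $L^2(\mu)$ by
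\[
J(W)v=\ip{\nabla f_W(\cdot),v},\qquad J(W,W')=\int_0^1J(W+s(W'-W))\,ds .
\]
Then $\nabla\sL_\mu(W)=J(W)^*r_W$ and $r_{W'}-r_W=J(W,W')(W'-W)$. Both $J(W)$ and $J(W')$ are within $\frac H2\|W'-W\|$ of $J(W,W')$. Thus, for all $r,r'\in L^2(\mu)$,
\begin{equation}\label{eq:secant}
\big\|J(W')^*r'-J(W)^*r-J(W,W')^*(r'-r)\big\|\le\tfrac H2\|W'-W\|\,(\|r\|_\mu+\|r'\|_\mu).
\end{equation}

\begin{lemma}\label{lem:path}
Let $(U_t)$ be GD on $\sL_\mu$ from $W_0$, and put $L_t=\sL_\mu(U_t)$ and $r_t=r_{U_t}$.
\begin{enumerate}
\item[(a)] $L_t$ is non-increasing, $\|r_t\|_\mu\le R$, and $\sum_t\|U_{t+1}-U_t\|^2\le\eta R^2$. In particular, $\|U_t-U_s\|\le R\sqrt{\eta|t-s|}$.
\item[(b)] $\sum_{t<T}(t+1)^2\big(\|r_{t+1}-r_t\|_\mu^2+\lambda\|U_{t+1}-U_t\|^2\big)\le6\sum_{t<T}(L_t-L_T)$.
\item[(c)] For every $W$, $\sum_{t=1}^T(L_t-\sL_\mu(W))_+\le\|W-W_0\|^2/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
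Let $\gamma_t=\nabla\sL_\mu(U_t)$. Smoothness gives the descent inequality $\eta\|\gamma_t\|^2\le2(L_t-L_{t+1})$. Summing it and applying Cauchy--Schwarz proves (a).

For (b), let $J=J(U_t,U_{t+1})$, so that $r_{t+1}-r_t=-\eta J\gamma_t$. By \eqref{eq:secant}, $\gamma_{t+1}$ is within $HR\eta\|\gamma_t\|=\frac\ve T\|\gamma_t\|$ of $(I-\eta J^*J)\gamma_t$. The squared norm of the latter is at most $\|\gamma_t\|^2-\frac32\eta\|J\gamma_t\|_\mu^2$. Hence
\[
\|r_{t+1}-r_t\|_\mu^2\le\tfrac{2\eta}{3}\big((1+3\ve/T)\|\gamma_t\|^2-\|\gamma_{t+1}\|^2\big).
\]
Multiplying by $(t+1)^2$ and summing by parts bounds the residual terms in (b) by $2\eta\sum_{t<T}(t+1)\|\gamma_t\|^2$. The parameter terms are at most $\eta\sum_{t<T}(t+1)\|\gamma_t\|^2$, because $\lambda\eta(t+1)\le1$. Finally,
\[
\eta\sum_{t<T}(t+1)\|\gamma_t\|^2\le2\sum_{t<T}(t+1)(L_t-L_{t+1})=2\sum_{t<T}(L_t-L_T).
\]

For (c), let $a_t=\|U_t-W\|^2$. Convexity of the square and a Taylor expansion of $f$ give
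\[
\sL_\mu(W)\ge L_t+\ip{r_t,r_W-r_t}_\mu\ge L_t+\ip{\gamma_t,W-U_t}-\tfrac12HRa_t .
\]
Expanding $a_{t+1}$ and using the descent inequality, we obtain
\[
a_{t+1}+2\eta(L_{t+1}-\sL_\mu(W))\le(1+\ve/T)a_t .
\]
The indices $t<T$ with $L_{t+1}>\sL_\mu(W)$ form an initial segment. Divide by $(1+\ve/T)^{t+1}$, sum over that segment, and use $(1+\ve/T)^T\le2$.
\end{proof}

By (a), up to time $T$ every such path stays in the ball $\mathcal W$ of radius $R\sqrt\tau$ about $W_0$. On this ball,
\begin{equation}\label{eq:drift}
\|\nabla f_W(x)-\psi(x)\|\le\ve\sqrt\lambda .
\end{equation}
If $(U_t)$ and $(U'_t)$ are two such paths, possibly for different measures, then (a) also shows that $J_t=J(U_t,U'_t)$ satisfies
\begin{equation}\label{eq:J}
\eta\|J_t\|^2\le\tfrac12,\qquad\|J_t-J_s\|\le\ve\sqrt{\lambda|t-s|/T}\qquad(0\le s,t\le T).
\end{equation}

\section{Stability in the Prediction Norm}

This section is deterministic. Let $J_0,\dots,J_T$ satisfy \eqref{eq:J}, with $\ve\le1/100$. Define $A_t=J_t^*J_t$, $\Phi_t=I-\eta A_t$, and the dual pair of norms
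\[
\|v\|_t^2=\ip{v,(A_t+\lambda I)v},\qquad\|v\|_{t,*}^2=\ip{v,(A_t+\lambda I)^{-1}v}.
\]
We have $\|v\|\le\sqrt\tau\|v\|_t$, $\|v\|_{t,*}\le\sqrt\tau\|v\|$ and $\|J_t^*w\|_{t,*}\le\|w\|$. By \eqref{eq:J}, $\|v\|_t\le(1+\ve)\|v\|_s$ for all $s,t$, and the same holds for the dual norms. We use these equivalences without further comment. Write $\|\cdot\|_*=\|\cdot\|_{0,*}$, and let $\tn\cdot_*$ be the sequence norm built on it.

For a sequence $g=(g_t)_{t=0}^T$ in $\R^{dm}$, put
\[
F_t(g)=\eta\sum_{s<t}\Phi_t^{t-1-s}g_s,\qquad
\Gamma(g)=\max_{1\le t\le T}\sqrt{t/T}\,\|F_t(g)\|_t .
\]
Then $\Gamma$ is a seminorm. Also put $Q_t=\eta\sum_{k<T}\Phi_t^k$.

\begin{lemma}\label{lem:core}
Suppose that $\Delta_0=0$ and, for $t<T$,
\[
\Delta_{t+1}=\Phi_t\Delta_t+\eta e_t+\eta g_t,\qquad\|e_t\|\le5\ve\lambda\|\Delta_t\| .
\]
\begin{enumerate}
\item[(a)] $\max_t\sqrt{t/T}\,\|\Delta_t\|_t\le2\Gamma(g)$ and $\|\Delta_T-F_T(g)\|_T\le C\ve\Gamma(g)$.
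\item[(b)] Every sequence $g$ satisfies $\Gamma(g)\le C\tn g_*$ and $\Gamma(g)\le C\sqrt\tau\,[g]$. If $g_t=c_tv$ with scalars $c_t$, then $\Gamma(g)\le C[c]\,\|v\|_*$.
\item[(c)] $|\ip{w,(Q_T-Q_0)v}|\le C\ve\|w\|_*\|v\|_*$ for all $v,w$.
\item[(d)] $\sum_{t<T}\|\Delta_t\|_t^2\le C\sum_{t<T}\|g_t\|_*^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le a\le1/(2\eta)$ and $1\le k\le T$,
\begin{equation}\label{eq:spec}
\eta(a+\lambda)(1-\eta a)^{k-1}\le\frac2k,\qquad
\eta\sum_{j<k}(1-\eta a)^j\le\min\Big\{\tau,\frac1a\Big\}\le\frac2{a+\lambda}.
\end{equation}
The first inequality uses $s(1-s)^{k-1}\le1/k$ on $[0,1]$ and $\eta\lambda=1/T$. It implies
\begin{equation}\label{eq:smooth}
\|\eta\Phi_t^{k-1}v\|_t\le\min\Big\{\frac2k\|v\|_{t,*},\ \sqrt{\frac{2\eta}{k}}\,\|v\|\Big\}.
\end{equation}
We also use $\sum_{s=1}^{t-1}(s(t-s))^{-1/2}\le\int_0^t(s(t-s))^{-1/2}ds=\pi$, which holds because the integrand is convex.

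\emph{(a)} Fix $t$, and write $\Phi_s=\Phi_t+\eta(A_t-A_s)$ in the recursion. Unrolling gives
\[
\Delta_t-F_t(g)=\eta\sum_{s<t}\Phi_t^{t-1-s}\big((A_t-A_s)\Delta_s+e_s\big).
\]
Since $A_t-A_s=J_t^*(J_t-J_s)+(J_t-J_s)^*J_s$,
\[
\|(A_t-A_s)v\|_{t,*}\le\|J_t-J_s\|\big(\|v\|+\sqrt\tau\|J_sv\|\big)\le2\ve\sqrt{(t-s)/T}\,\|v\|_s .
\]
Apply the first bound in \eqref{eq:smooth} to this term, and the second to $e_s$. With $\chi=\max_s\sqrt{s/T}\|\Delta_s\|_s$, we get
\[
\|\Delta_t-F_t(g)\|_t\le(4+5\sqrt2)\,\ve\sum_{s=1}^{t-1}\frac{\|\Delta_s\|_s}{\sqrt{T(t-s)}}\le12\pi\ve\chi .
\]
As $12\pi\ve<1/2$, it follows that $\chi\le\Gamma(g)+\chi/2$. Both claims follow.

\emph{(b)} Fix $t$ and an orthonormal eigenbasis of $A_t$, with eigenvalues $a_j$. Let $g^j$ be the scalar sequence of $j$-th coordinates of $g$. The sequence $s\mapsto(1-\eta a_j)^{t-1-s}$ is non-decreasing, and $s\mapsto(s+1)^{-1/2}$ is decreasing. Chebyshev's sum inequality, the bound $\sum_{s<t}(s+1)^{-1/2}\le2\sqrt t$, and \eqref{eq:spec} give
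\[
|F_t(g)^j|\le[g^j]\sqrt T\,\eta\sum_{s<t}\frac{(1-\eta a_j)^{t-1-s}}{\sqrt{s+1}}\le4\sqrt{\frac Tt}\,\frac{[g^j]}{a_j+\lambda}.
\]
Hence $\frac tT\|F_t(g)\|_t^2\le16\sum_j[g^j]^2/(a_j+\lambda)$. By \eqref{eq:sob}, the sum is at most $C\tn g_*^2$. If $g_s=c_sv$, it equals $[c]^2\|v\|_{t,*}^2$. For the remaining claim, \eqref{eq:smooth} gives
\[
\|F_t(g)\|_t\le\sqrt{2\tau}\,[g]\sum_{s<t}\big((t-s)(s+1)\big)^{-1/2}\le\pi\sqrt{2\tau}\,[g].
\]

\emph{(c)} Let $\Theta=J_0-J_T$, so that $\|\Theta\|\le\ve\sqrt\lambda$. Telescoping each difference of powers gives
\[
Q_T-Q_0=\eta^2\sum_{j+l\le T-2}\Phi_T^j\,(J_T^*\Theta+\Theta^*J_0)\,\Phi_0^l .
\]
In the part containing $J_T^*\Theta$, sum over $j$ first. By \eqref{eq:spec}, $\|J_T\,\eta\sum_{j<k}\Phi_T^jw\|\le2\|w\|_{T,*}$ for $k\le T$. By Cauchy--Schwarz and \eqref{eq:spec},
\[
\eta\sum_{l<T}\|\Phi_0^lv\|\le\Big(\tau\eta\sum_{l<T}\ip{v,\Phi_0^{2l}v}\Big)^{1/2}\le\sqrt{2\tau}\,\|v\|_* .
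\]
This part therefore contributes at most $C\ve\|w\|_*\|v\|_*$. For the other part, sum over $l$ first and exchange the roles of $(T,w)$ and $(0,v)$.

\emph{(d)} Let $w_t=e_t+g_t$. We have
\begin{gather*}
\|\Phi_t\Delta_t\|^2\le\|\Delta_t\|^2-\tfrac32\eta\|J_t\Delta_t\|^2,\\
2\ip{\Phi_t\Delta_t,w_t}\le\|\Delta_t\|_t^2+\|w_t\|_{t,*}^2,\qquad
\eta\|w_t\|^2\le\tfrac32\|w_t\|_{t,*}^2 .
\end{gather*}
Together with $\|e_t\|_{t,*}^2\le25\ve^2\lambda\|\Delta_t\|^2$, these yield
\[
\|\Delta_{t+1}\|^2+\tfrac\eta2\|J_t\Delta_t\|^2\le(1+2/T)\|\Delta_t\|^2+5\eta\|g_t\|_{t,*}^2 .
\]
Unrolling bounds both $\max_t\|\Delta_t\|^2$ and $\eta\sum_{t<T}\|J_t\Delta_t\|^2$ by $C\eta\sum_{t<T}\|g_t\|_*^2$. The claim follows because $\lambda T=1/\eta$.
\end{proof}

\section{Generalisation Gap Bound (Proof of Theorem~\ref{thm:main})}\label{app:main}

Fix $i$. Abbreviate $h=h_i$, $\psi=\psi(x_i)$ and $r_t=f_{W_t}(x_i)-y_i$. A tilde denotes the same quantity with $z_i$ and $\tilde z_i$ exchanged; for example, $\tilde r_t=f_{W_t^{(i)}}(\tilde x_i)-\tilde y_i$. Let
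\[
q=f_{W_T^{(i)}}(x_i)-f_{W_T}(x_i).
\]
Since $z_i$ is independent of $S^{(i)}$, and GD is symmetric in the examples,
\begin{equation}\label{eq:gap}
\E\,\egen(W_T)=\E\big[\ell(W_T^{(i)},z_i)-\ell(W_T,z_i)\big]=\E\big[r_Tq+\tfrac12q^2\big].
\end{equation}

Let $\mu$ put mass $1/n$ on each $z_j$ with $j\ne i$. Take $J_t=J(W_t,W_t^{(i)})$ and $\Delta_t=W_t^{(i)}-W_t$. Then $A_0=\Sigma^{\setminus i}$, so $\|\psi\|_*^2\le h$ and $\|\tilde\psi\|_*^2\le\tilde h$. The residuals of both runs have $\mu$-norm at most $R$. By \eqref{eq:secant}, the recursion of Lemma~\ref{lem:core} holds with $\|e_t\|\le HR\|\Delta_t\|=\ve\lambda\|\Delta_t\|$ and
\[
g_t=\tfrac1n\big(r_t\nabla f_{W_t}(x_i)-\tilde r_t\nabla f_{W_t^{(i)}}(\tilde x_i)\big)
=\tfrac1n(r_t\psi-\tilde r_t\tilde\psi)+g'_t .
\]
By \eqref{eq:drift}, $[g']\le\ve\sqrt\lambda([r]+[\tilde r])/n$. Since $h,\tilde h\ge\ve$, Lemma~\ref{lem:core}(b) gives
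\begin{equation}\label{eq:Gam}
\Gamma(g')\le\frac{C\sqrt\ve\,Z}{n},\qquad\Gamma(g)\le\frac{CZ}{n},\qquad\text{where } Z=h^{1/2}[r]+\tilde h^{1/2}[\tilde r].
\end{equation}
Averaging \eqref{eq:drift} over the segment between the final iterates shows that
\begin{equation}\label{eq:omega}
q=\ip{\psi+\omega,\Delta_T}\quad\text{for some $\omega$ with}\quad\|\omega\|_*\le\ve\le\sqrt{\ve h}.
\end{equation}
Lemma~\ref{lem:core}(a) now gives the stability estimate
\begin{equation}\label{eq:q}
|q|\le C\sqrt h\,Z/n .
\end{equation}
Since $\sqrt h\,|r_T|\le Z$, we obtain
\[
|r_Tq|+\tfrac12q^2\le\frac Cn\Big(1+\frac hn\Big)\big(h[r]^2+\tilde h[\tilde r]^2\big).
\]
Take expectations, and exchange $z_i$ with $\tilde z_i$ in the term containing $[\tilde r]$. As $[r]^2=2\ell_i^\star$, averaging over $i$ proves the first claim.

For the second claim, apply \eqref{eq:sob} to the residual sequence of each example. Lemma~\ref{lem:path}(b), for the empirical measure $P_n$, then gives
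\[
\frac1n\sum_i\ell_i^\star\le2\,(2\bL_S+6\bL_S)=16\,\bL_S .\tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:D}}

\begin{lemma}\label{lem:cov}
If $n\ge18\sD$, the event $\Omega=\{\frac12M\preceq\widehat\Sigma+\lambda I\preceq\frac32M\}$ has probability at least $1-8\sD e^{-n/(18\sD)}$.
\end{lemma}

\begin{proof}
We use Theorem 7.7.1 of \citet{Tro15}. It states that for independent centred symmetric matrices with $\|X_j\|\le b$ and $\sum_j\E X_j^2\preceq\mathbf V$, with $v=\|\mathbf V\|$ and $s\ge\sqrt v+b/3$,
\[
\Pr\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge s\Big)\le\frac{4\tr\mathbf V}{v}\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).
\]
Take $X_j=\pm\frac1nM^{-1/2}(\psi(x_j)\psi(x_j)^\top-\Sigma)M^{-1/2}$ and $s=1/2$. We may use $b=\sD/n$ and $\mathbf V=\frac\sD n(M^{-1/2}\Sigma M^{-1/2}+ww^\top)$, for any unit vector $w$. Then $\sD/n\le v\le2\sD/n$ and $\tr\mathbf V/v\le\sN+1\le\sD$. The condition on $s$ holds, and each sign has probability at most $4\sD e^{-3n/(52\sD)}$.
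\end{proof}

The first bound of the corollary follows from Theorem~\ref{thm:main} and $h_i,\tilde h_i\le\kappa\tau$. For the second, on $\Omega$ we have $\Sigma^{\setminus i}+\lambda I\succeq(\frac12-\frac\sD n)M\succeq\frac49M$. Hence $h_i,\tilde h_i\le3\sD\le n$ for all $i$. Outside $\Omega$, use $h_i,\tilde h_i\le\kappa\tau$ and $\bL_S\le C_0$. Splitting the expectation in Theorem~\ref{thm:main} over these two events completes the proof.\hfill$\square$

\section{Leading Term of the Gap (Proof of Theorem~\ref{thm:two})}\label{app:two}

Keep the notation of Appendix~\ref{app:main}, with $i=1$. Write $\xi=\xi_1$ and $b_t=f_{W_t}(x_1)-f^\star(x_1)$, so that $r_t=b_t-\xi$.

\paragraph{Correlation with the noise.}
Let $c_t=\E[\xi b_t]$. Then $c_0=0$, and we claim that
\begin{equation}\label{eq:c}
|c_t|\le C\sqrt{T/t}\;V/n\qquad(1\le t\le T).
\end{equation}
Redraw only the label $y_1$, conditionally on $x_1$, and mark the resulting quantities with a prime. Apply \eqref{eq:secant} on all $n$ inputs, taking for $r$ and $r'$ the residual vectors of the two runs against their own labels. This shows that $W'_t-W_t$ satisfies the recursion of Lemma~\ref{lem:core} with forcing $\frac1n(\xi'-\xi)\bar\psi_t$. Here $\bar\psi_t$ is the average of $\nabla f_W(x_1)$ over the segment $[W_t,W'_t]$.

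In this application $A_0=\widehat\Sigma\succeq\Sigma^{\setminus1}$, so again $\|\psi\|_*^2\le h$. Also $\|\bar\psi_t-\psi\|\le\ve\sqrt\lambda$. Parts (a) and (b) of the lemma give
\[
|b'_t-b_t|=|\ip{\bar\psi_t,W'_t-W_t}|\le C\sqrt{T/t}\;h\,|\xi'-\xi|/n .
\]
Given the inputs and the other labels, $\xi$ and $\xi'$ are centred and i.i.d. Thus $c_t=\frac12\E[(\xi'-\xi)(b'_t-b_t)]$ and $\E[h(\xi'-\xi)^2]=2V$. This proves \eqref{eq:c}.

\paragraph{The in-sample error.}
We claim that
\begin{equation}\label{eq:b}
\E\big([b]^2\big)\le C(\Lambda+V/n).
\end{equation}
Let $E_t=\E\sL_S(W_t)-\sL^\star$. By symmetry, $E_t=\frac12\E b_t^2-c_t$, and in particular $E_T\ge-c_T$. The sequences $b$ and $r$ have the same increments. So \eqref{eq:sob}, symmetry and Lemma~\ref{lem:path}(b) give
\[
\E\big([b]^2\big)\le\frac4T\sum_{t<T}\big(\E b_t^2+6(E_t-E_T)\big)\le\frac4T\sum_{t<T}(8E_t+2c_t+6c_T).
\]
By \eqref{eq:c}, the terms $c_t$ and $c_T$ contribute at most $CV/n$. For any fixed $W$, Lemma~\ref{lem:path}(c) gives
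\[
\frac1T\sum_{t=1}^{T-1}E_t\le\sL(W)-\sL^\star+\lambda\|W-W_0\|^2 .
\]
Moreover, $E_0=\frac12\|f_{W_0}-f^\star\|_P^2\le2(\sL(W)-\sL^\star)+G^2\|W-W_0\|^2$, and $G^2/T\le\lambda$. Hence $\frac1T\sum_{t<T}E_t\le3\Lambda$, which proves \eqref{eq:b}.

\paragraph{Extracting the leading term.}
Return to the recursion of Appendix~\ref{app:main}, for which $Q_0=Q$. Put
\[
X=h^{1/2}|\xi|+\tilde h^{1/2}|\tilde\xi|,\qquad Y=h^{1/2}[b]+\tilde h^{1/2}[\tilde b],\qquad g^0=\tfrac1n(\tilde\xi\tilde\psi-\xi\psi).
\]
Then $Z\le\sqrt2X+Y$ and $\E X^2\le4V$. By \eqref{eq:b} and $h\le\kappa\tau$, we have $\E Y^2\le CK$.

Regard $g^0$ as a constant sequence, so that $F_T(g^0)=Q_Tg^0$. We have $g_t-g^0=\frac1n(b_t\psi-\tilde b_t\tilde\psi)+g'_t$. By Lemma~\ref{lem:core}(b) and \eqref{eq:Gam}, $\Gamma(g-g^0)\le C(Y+\sqrt\ve X)/n$. By \eqref{eq:omega},
\[
q-\ip{\psi,Qg^0}=\ip{\omega,\Delta_T}+\ip{\psi,\Delta_T-F_T(g)}+\ip{\psi,F_T(g-g^0)}+\ip{\psi,(Q_T-Q_0)g^0}.
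\]
Use Lemma~\ref{lem:core}(a) for the first two terms, the bound on $\Gamma(g-g^0)$ for the third, and Lemma~\ref{lem:core}(c) for the fourth. This gives
\[
|q-\ip{\psi,Qg^0}|\le C\sqrt h\,(Y+\sqrt\ve X)/n .
\]
Combining this with \eqref{eq:q}, $r_T=b_T-\xi$ and $h\le\kappa\tau\le n$, we get
\[
\big|r_Tq+\tfrac12q^2+\xi\ip{\psi,Qg^0}\big|\le\frac Cn\Big(\sqrt\ve X^2+XY+Y^2+\frac{\kappa\tau}{n}X^2\Big).
\]
The right-hand side has expectation at most $C(\sqrt\ve V+\sqrt{VK}+K)/n$. Given all the inputs, $\xi$ and $\tilde\xi$ are independent and centred, so $\E[\xi\ip{\psi,Qg^0}]=-V_0/n$. The theorem now follows from \eqref{eq:gap}.\hfill$\square$

\subsection{Proof of Corollaries~\ref{cor:tight} and~\ref{cor:risk}}

Let $h^\circ=h_1-\ve$. By \eqref{eq:spec} and $(1-\eta a)^T\le1/(1+\tau a)$,
\[
h^\circ\le\ip{\psi,Q\psi}\le2h^\circ .
\]
We also have
\[
\sN\le\E h^\circ\le(1+\kappa\tau/n)\,\sN .
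\]
For the lower bound, $\psi$ is independent of $\Sigma^{\setminus1}$, and operator convexity of the inverse gives $\E(\Sigma^{\setminus1}+\lambda I)^{-1}\succeq M^{-1}$. For the upper bound, the Sherman--Morrison formula gives $h^\circ=(1+h^\circ/n)\ip{\psi,(\widehat\Sigma+\lambda I)^{-1}\psi}$. By symmetry, the last inner product has expectation $\E\tr(\widehat\Sigma(\widehat\Sigma+\lambda I)^{-1})$, which is at most $\sN$ by concavity.

In Corollary~\ref{cor:tight} we therefore have
\[
\sigma^2\sN\le V_0\le2(1+\theta)\sigma^2\sN,\qquad V\le3\sigma^2\sN,\qquad K\le3\theta\sigma^2\sN,
\]
and Theorem~\ref{thm:two} gives the claim.

For Corollary~\ref{cor:risk}, monotonicity and Lemma~\ref{lem:path}(c) give $\sL_S(W_T)\le\sL_S(W)+\lambda\|W-W_0\|^2$ for every $W$. Taking expectations and then the infimum proves the first claim. For the second, $V_0\le2V$ and $K\le\kappa\tau\Lambda+V$. Theorem~\ref{thm:two} thus gives $\E\,\egen(W_T)\le C(V+\kappa\tau\Lambda)/n$, where $V\le\sigma^2(2\sN+\ve)$.\hfill$\square$

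\section{High-Probability Bound (Proof of Theorem~\ref{thm:hp})}\label{app:hp}

Write $\|v\|_M^2=\ip{v,Mv}$, and define $\|v\|_{M^{-1}}$ similarly. Put
\[
\bL=\frac1T\sum_{t<T}\sL(U_t),\qquad\beta=\frac{\sD\iota}{n},\qquad\mathcal A=\bL+\frac{B_\ell\iota}{n}.
\]
We have $\beta\le1/C_1$. For $C_1$ large, the event $\Omega$ of Lemma~\ref{lem:cov} has probability at least $1-\delta/4$.

\paragraph{Residuals of the population path.}
Let $W,W'\in\mathcal W$ and $v=W'-W$. By \eqref{eq:drift}, $f_{W'}(x)-f_W(x)$ is within $\ve\sqrt\lambda\|v\|$ of $\ip{\psi(x),v}$. Consequently,
\begin{equation}\label{eq:cmp}
\begin{gathered}
|f_{W'}(x)-f_W(x)|\le2\sqrt\sD\,\|v\|_M\ \text{ a.s.},\qquad
\|v\|_M\le\|f_{W'}-f_W\|_P+2\sqrt\lambda\|v\|,\\
\|f_{W'}-f_W\|_\mu\le2\|v\|_M\quad\text{for $\mu=P$, and on $\Omega$ for $\mu=P_n$.}
\end{gathered}
\end{equation}
Lemma~\ref{lem:path}(a) then gives $\|U_t-W_0\|_M\le4R$. Hence $|r_{U_t}|\le9R\sqrt\sD$ almost surely, which proves $B_\ell\le81C_0\sD$. On $\Omega$ we also get $\|r_{U_t}\|_{P_n}\le9R$.

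\paragraph{Concentration of the whole gradient path.}
For an example $z$, let $a_t=r_{U_t}(z)$ and $\gamma_t=\nabla\ell(U_t,z)=a_t\nabla f_{U_t}(x)$. We have
\[
\|\nabla f_{U_t}(x)\|_{M^{-1}}\le2\sqrt\sD,\qquad
\|\nabla f_{U_{t+1}}(x)-\nabla f_{U_t}(x)\|_{M^{-1}}\le\sqrt\tau H\|U_{t+1}-U_t\| .
\]
The product rule for differences, Lemma~\ref{lem:path}(a) and \eqref{eq:sob} give
\[
\tn\gamma_{M^{-1}}^2\le8\sD\tn a^2+2[a]^2\,T\tau H^2\sum_{t<T}\|U_{t+1}-U_t\|^2
\le8\sD\tn a^2+2\ve^2[a]^2\le9\sD\tn a^2 .
\]
By Lemma~\ref{lem:path}(b), $\E\tn a^2\le8\bL$. By the same lemma and the first line of \eqref{eq:cmp}, $\tn a^2\le2B_\ell+C\sD\bL$ almost surely.

We use Bernstein's inequality in Hilbert space \citep{PS86}. For i.i.d.\ vectors with norm at most $b$ and second moment at most $s^2$, it shows that the sample mean is within $C(s\sqrt{\iota/n}+b\iota/n)$ of its expectation with probability at least $1-\delta/4$. Apply it to $\gamma$ in the Hilbert norm $\tn\cdot_{M^{-1}}$. For $g_t=\nabla\sL(U_t)-\nabla\sL_S(U_t)$, this gives
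\begin{equation}\label{eq:g}
\tn g_{M^{-1}}^2\le C\Big(\beta\bL+\beta\frac{B_\ell\iota}{n}+\beta^2\bL\Big)\le C\beta\mathcal A .
\end{equation}
Apply it also to $\ell(U_T,z)$ and to $\frac1T\sum_{t<T}\ell(U_t,z)$, which take values in $[0,B_\ell]$. This gives
\begin{equation}\label{eq:scalar}
|\egen(U_T)|\le C\sqrt{\frac{B_\ell\iota\,\sL(U_T)}{n}}+\frac{CB_\ell\iota}{n},\qquad
\bL\le\frac2T\sum_{t<T}\sL_S(U_t)+\frac{CB_\ell\iota}{n}.
\end{equation}
From now on, work on the event where $\Omega$, \eqref{eq:g} and \eqref{eq:scalar} all hold. Its probability is at least $1-\delta$.

\paragraph{Comparing the two paths.}
Take $\mu=P_n$, $J_t=J(U_t,W_t)$ and $\Delta_t=W_t-U_t$. By \eqref{eq:secant}, the recursion of Lemma~\ref{lem:core} holds with forcing $g$ and $\|e_t\|\le\frac H2(9R+R)\|\Delta_t\|=5\ve\lambda\|\Delta_t\|$. On $\Omega$, the norms of that lemma are equivalent to $\|\cdot\|_M$ and $\|\cdot\|_{M^{-1}}$. Its parts (a), (b) and (d), together with \eqref{eq:sob} and \eqref{eq:g}, give
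\begin{equation}\label{eq:close}
\|\Delta_T\|_M^2+\frac1T\sum_{t<T}\|\Delta_t\|_M^2+\|g_T\|_{M^{-1}}^2\le C\beta\mathcal A .
\end{equation}
For $\mu\in\{P,P_n\}$, expanding the square shows that
\[
\big|\sL_\mu(W_T)-\sL_\mu(U_T)-\ip{\nabla\sL_\mu(U_T),\Delta_T}\big|
\le\tfrac92HR\|\Delta_T\|^2+\tfrac12\|f_{W_T}-f_{U_T}\|_\mu^2\le3\|\Delta_T\|_M^2 .
\]
Subtracting the two expansions yields
\begin{equation}\label{eq:diff}
|\egen(W_T)-\egen(U_T)|\le|\ip{g_T,\Delta_T}|+6\|\Delta_T\|_M^2\le C\beta\mathcal A .
\end{equation}

\paragraph{Passing to empirical losses.}
By \eqref{eq:cmp}, $\sL_S(U_t)\le2\sL_S(W_t)+4\|\Delta_t\|_M^2$. With \eqref{eq:scalar} and \eqref{eq:close}, this gives
\[
\mathcal A\le4\bL_S+C\beta\mathcal A+\frac{CB_\ell\iota}{n},\qquad
\sL(U_T)\le4\sL_S(W_T)+C\beta\mathcal A+\frac{CB_\ell\iota}{n}.
\]
For $C_1$ large, the first inequality implies $\mathcal A\le C(\bL_S+B_\ell\iota/n)$. Insert the second into \eqref{eq:scalar}, and use $\sqrt{\beta\mathcal A\cdot B_\ell\iota/n}\le\beta\mathcal A+B_\ell\iota/n$. Adding \eqref{eq:diff} completes the proof.\hfill$\square$

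\section{Size of the Effective Dimension (Proof of Proposition~\ref{prop:size})}\label{app:size}

Suppose that a polynomial $p$ of degree less than $k$ satisfies $|\phi'-p|\le\zeta$ on $[-\nu,\nu]$. Let $\hat\psi(x)$ have blocks $u_j\,p(\ip{(W_0)_j,x})\,x$. Then $\|\psi(x)-\hat\psi(x)\|\le C_x\zeta$ on the input ball.

The map $\hat\psi$ is a vector polynomial of degree at most $k$. Its values therefore lie in a subspace of dimension at most $(k+1)^d$. Compute the trace of $\Sigma M^{-1}$ using $\Sigma M^{-1}\preceq I$ on this subspace and $\Sigma M^{-1}\preceq\tau\Sigma$ on its orthogonal complement. This gives
\begin{equation}\label{eq:N}
\sN\le(k+1)^d+\tau C_x^2\zeta^2 .
\end{equation}

\emph{(a)} The function $\phi'$ is $B_{\phi''}$-Lipschitz, so Jackson's theorem allows $\zeta=CB_{\phi''}\nu/k$. Take $k=\lceil(1+C_x^2B_{\phi''}^2\nu^2\tau)^{1/(d+2)}\rceil$ in \eqref{eq:N}.

\emph{(b)} A function that is analytic and bounded by $b$ in the Bernstein ellipse with parameter $\varrho>1$ is within $2b\varrho^{-j}/(\varrho-1)$ of a polynomial of degree $j$ on $[-1,1]$ \citep[Theorem 8.2]{Tre13}. For both activations, $\phi'$ is analytic and bounded by a universal constant on the strip $|\mathrm{Im}\,s|\le1$. We may thus apply this result to $s\mapsto\phi'(\nu s)$ with $\varrho=1+1/\nu$, and get $\zeta\le C\nu e^{-k/(2\nu)}$. The stated $k$ makes $\tau C_x^2\zeta^2\le1$, and \eqref{eq:N} gives the bound on $\sN$.

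To bound $\sD$, let $F$ be a polynomial of degree at most $k$, and let $x^\star$ maximise $|F|$ on the input ball $\mathcal B$. The inequality of \citet{Ke28} states that $\|\nabla F\|\le k^2|F(x^\star)|/C_x$ on $\mathcal B$. Hence $|F|\ge|F(x^\star)|/2$ on $(1-s)x^\star+s\mathcal B$, where $s=1/(4k^2)$. This set has probability at least $p_0s^d$, so
\[
\sup_{\mathcal B}|F|\le\Upsilon\,\|F\|_P,\qquad\Upsilon=2(2k)^d/\sqrt{p_0}.
\]
Apply this to $F=\ip{v,\hat\psi(\cdot)}$. Since $C_x\zeta\le\sqrt\lambda$, for every $v$ and every $x\in\mathcal B$,
\[
|\ip{v,\psi(x)}|\le\Upsilon\big(\ip{v,\Sigma v}^{1/2}+\sqrt\lambda\|v\|\big)+\sqrt\lambda\|v\|\le3\Upsilon\,\ip{v,Mv}^{1/2}.
\]
By duality, $\sD\le1+9\Upsilon^2=1+36(2k)^{2d}/p_0$.\hfill$\square$

\end{document}
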